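\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\QC}{\mathfrak{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\U}[1]{\mathbin{\mathrm{U}^{#1}}}

\title{A Short Decidability Proof for Continuous Stochastic Logic\\
over Quantum Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Xu, Mei, Guan, Deng and Yu showed that continuous stochastic logic (CSL) is
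decidable over quantum continuous-time Markov chains. Their models are
finite-dimensional with algebraic entries, and their formulas compare the
probability of a multiphase until formula, with rational time bounds, to a
rational threshold. We give a simpler proof of this theorem. A monitor records
the set of phases that a path may be in, using one update rule. One series
expansion then expresses the probability by a product of matrix exponentials,
and the Lindemann--Weierstrass theorem decides the comparison. There is no case
analysis over phases and no symbolic integration. The same proof covers
overlapping time intervals and endpoints of any type.
\end{abstract}

\section{Introduction}

Model checking asks for an algorithm that decides whether a system meets a
logical specification. For open quantum systems in real time, a natural model
is the quantum continuous-time Markov chain (quantum CTMC). It jumps among
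finitely many classical states and carries a finite-dimensional quantum state,
and the two evolve together by a Lindblad equation. In continuous stochastic
logic (CSL) one asks whether the probability of a multiphase until formula
\[
  \Phi_0 \U{I_0} \Phi_1 \U{I_1} \cdots \U{I_{K-1}} \Phi_K
\]
is below, equal to, or above a threshold. Xu \textit{et~al.}~\cite{XMG25} proved
this decidable for models with algebraic entries and formulas with rational
constants. They work with disjoint intervals $I_k=(a_k,b_k]$, the last of which
may be unbounded.

The difficulty is that a path may satisfy the formula with many choices of
switch times, yet it must be counted once. In~\cite{XMG25} the satisfying paths
are divided into classes phase by phase, with separate formulas for the initial,
intermediate and final steps. The classes are measured using projectors,
modified generators and integrals over switch times, and the integrals are
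evaluated by parts.

We never choose a switch time. A \textbf{subset construction} gives a monitor
that holds all the phases consistent with the path so far. The monitor is
deterministic, so each path is counted once. It is also finite, so the chain and
the monitor together obey a linear differential equation between consecutive
interval endpoints, as a single \textbf{Dyson expansion} shows. The probability
is therefore obtained from a product of exponentials of algebraic matrices.

\subsection{Related Work}

\paragraph{Checking on CTMC}
Aziz \textit{et~al.}~\cite{ASSB00} introduced CSL. The final step of our proof,
which applies the Lindemann--Weierstrass theorem to a sum of exponentials, is
theirs. Jansen~\cite{Jan11} corrected their treatment of multiphase until, for
non-overlapping intervals, by duplicating states. The closest classical work is
that of Zhang \textit{et~al.}~\cite{ZJNH12}, from which we take the idea of an
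automaton whose states are phases. They allow equal switch times and use an
untimed automaton. They prove that the product with it preserves the measure,
and then handle time by a recursion with four cases according to the position of
the intervals. We put the time test into a nondeterministic automaton and apply
the subset construction~\cite{RS59}, which removes the recursion and its cases.

Products of a CTMC with a one-clock timed automaton, analysed between
consecutive clock constants, appear in~\cite{DHS09,CHKM11}.
Lemma~\ref{lem:product} is a quantum version of this idea for a clock that is
never reset. Moving switch times between events, as in Lemma~\ref{lem:monitor},
is in the spirit of the region construction~\cite{AD94}.

\paragraph{Checking on quantum CTMC}
Linear-time properties were studied in~\cite{XMGY21}, and CSL in~\cite{XMG25}.
The classical state of a quantum CTMC is in general not a Markov process, so
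classical proofs that condition on it do not carry over verbatim. We use instead
the Dyson expansion and the associated density of paths, which are standard for
continuous-time open quantum walks~\cite{BBPP18}. Indexing a quantum state by
the value of a classical memory is also familiar from quantum feedback
theory~\cite{RPL25}.

\paragraph{Contribution}
The decidability theorem is due to~\cite{XMG25} and the tools are known. What we
add is the following.
\begin{enumerate}
\item We prove the theorem from two short lemmas, without using any lemma
  of~\cite{XMG25}. The only deep result needed is the Lindemann--Weierstrass
  theorem, on which the earlier proofs also rest.
\item The one argument applies to all intervals with rational endpoints, whether
  overlapping or disjoint, open or closed, bounded or unbounded.
\item For the disjoint intervals of~\cite{XMG25}, the resulting formula has at
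  most $2K$ exponentials, of matrices whose order is linear in the number of
  classical states. We bound the number of arithmetic operations needed to
  approximate it.
\end{enumerate}

\paragraph{Organization}
Section~\ref{S2} collects the standard facts that we use, and Section~\ref{S3}
recalls the model. The proof is in Section~\ref{S4}. Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

\subsection{Matrix Exponentials}

For square matrices $G,J$ and $a\le b$, the \emph{Dyson expansion} is
\begin{equation}\label{eq:dyson}
  \e^{(b-a)(G+J)}=\sum_{\ell\ge0}\ \int_{a<u_1<\dots<u_\ell<b}
  \e^{(b-u_\ell)G}J\cdots J\,\e^{(u_2-u_1)G}J\,\e^{(u_1-a)G}\,du_1\cdots du_\ell ,
\end{equation}
where the term $\ell=0$ is $\e^{(b-a)G}$. Indeed, the series converges
absolutely because the simplex has volume $(b-a)^\ell/\ell!$, and as functions of
$b$ both sides solve $Y'=(G+J)Y$ with $Y(a)=\id$.

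For a matrix $M$ of order $D$, let $\Pi_\lambda$ be the projections given by the
decomposition $\mathbb{C}^D=\bigoplus_\lambda\ker(M-\lambda\id)^D$. Since
$M-\lambda\id$ is nilpotent on the range of $\Pi_\lambda$,
\begin{equation}\label{eq:spectral}
  \e^{\tau M}=\sum_\lambda \e^{\lambda\tau}\sum_{i<D}\frac{\tau^i}{i!}
  (M-\lambda\id)^i\,\Pi_\lambda .
\end{equation}

\subsection{Number Theory}\label{S22}

Arithmetic, equality testing, root finding and numerical approximation are all
effective for algebraic numbers~\cite{Coh93}. An \emph{exponential sum} is a
finite expression $\sum_i\alpha_i\e^{\lambda_i}$ with algebraic $\alpha_i$ and
$\lambda_i$. Such sums are closed under addition and multiplication. If $M$ has
algebraic entries, then its eigenvalues are algebraic and Gaussian elimination
gives the $\Pi_\lambda$. So for rational $\tau$, Eq.~\eqref{eq:spectral} computes
each entry of $\e^{\tau M}$ as an exponential sum.

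\begin{thm}[Lindemann--Weierstrass {\cite[Theorem~1.4]{Bak75}}]\label{thm:LW}
The exponentials of distinct algebraic numbers are linearly independent over the
field of algebraic numbers.
\end{thm}

It follows that the sign of a real exponential sum is computable. Merge equal
exponents and delete zero coefficients. If no term remains, the sum is zero.
Otherwise it is nonzero by Theorem~\ref{thm:LW}, and evaluating it with
increasing precision eventually reveals its sign.

\section{Quantum Continuous-Time Markov Chain}\label{S3}

This section recalls the model of~\cite{XMG25} and its probability measure,
written one classical state at a time.

\begin{defi}\label{def:model}
A \emph{quantum CTMC} $\QC$ consists of
\begin{itemize}
\item a set $S$ of $n$ classical states, each labelled with atomic propositions;
\item a Hermitian matrix $\HH_s$ for each $s\in S$;
\item finitely many matrices $\LL$, each attached to a pair of distinct states,
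  written $\LL\colon r\to s$;
\item initial positive semidefinite matrices $\rho_s$ with $\sum_s\tr\rho_s=1$.
\end{itemize}
All matrices are $d\times d$ and have algebraic entries.
\end{defi}

Define linear maps on $d\times d$ matrices by
\[
  G_r\sigma=-\imath(\HH_r\sigma-\sigma\HH_r)
   -\tfrac12\sum_{\LL\text{ leaving }r}(\LL^\dag\LL\sigma+\sigma\LL^\dag\LL),
  \qquad
  J_{r,s}\sigma=\sum_{\LL\colon r\to s}\LL\sigma\LL^\dag .
\]
The Lindblad equation of $\QC$ reads
$\rho_s'(t)=G_s\rho_s(t)+\sum_rJ_{r,s}\rho_r(t)$. It preserves the total trace,
because
\begin{equation}\label{eq:trace}
  \tr G_r\sigma+\sum_s\tr J_{r,s}\sigma=0 .
\end{equation}
The maps $J_{r,s}$ preserve positive semidefiniteness. So does $\e^{\tau G_r}$,
which sends $\sigma$ to $V\sigma V^\dag$ with
$V=\exp(-\imath\tau\HH_r-\frac\tau2\sum\LL^\dag\LL)$.

\begin{exa}\label{ex1}
The running example of~\cite{XMG25} is a walk on an Apollonian network with outer
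nodes $0,1,2$ and a node $3$ labelled \texttt{center}. Let $E_1,E_2,E_3$ be the
projectors onto the Fourier basis vectors of $\mathbb{C}^3$, and let all
$\HH_s=0$. An outer node $i$ jumps to $i+1$ with $E_1$ and to $i-1$ with $E_2$
(modulo~$3$), and to the center with $E_3$. The center jumps to $0,1,2$ with
$E_3/\sqrt3$, $E_2+E_3/\sqrt3$, $E_1+E_3/\sqrt3$ respectively. Initially
$\rho_3=\id/3$. Here $G_s\sigma=-\sigma$ for every $s$. \qed
\end{exa}

A \emph{path} is a right-continuous step function $\omega\colon[0,\infty)\to S$
with finitely many jumps in each bounded interval. It may stop jumping. Its
\emph{history} up to time $t$ is the list $h=(s_0,u_1,s_1,\dots,u_\ell,s_\ell)$ of
the states visited and the jump times $0<u_1<\dots<u_\ell\le t$. The
\emph{weight} of $h$ is the positive semidefinite matrix
\begin{equation}\label{eq:weight}
  W_t(h)=\e^{(t-u_\ell)G_{s_\ell}}J_{s_{\ell-1},s_\ell}\cdots
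  \e^{(u_2-u_1)G_{s_1}}J_{s_0,s_1}\,\e^{u_1G_{s_0}}\rho_{s_0}.
\end{equation}
We write $\int dh$ for summation over $\ell$ and the states, together with
Lebesgue integration over the jump times. The probability measure $\Pr$ on paths
is the one under which, for every $t$, the history up to time $t$ has density
$\tr W_t(h)$; see~\cite[Section~1.2]{BBPP18}.

\begin{rem}
This is the measure that~\cite[Section~3]{XMG25} specifies on cylinder sets.
There, a sojourn at $r$ of length in $(a,b)$ followed by a jump to $s$ is handled
by freezing all states but $r$, evolving for time $a$, projecting onto $r$,
evolving for time $b-a$, and projecting onto $s$. This sends $\sigma$ to
$\int_a^bJ_{r,s}\e^{vG_r}\sigma\,dv$, so the first $\ell$ jumps have joint density
$\tr W_{u_\ell}(h)$. By Eq.~\eqref{eq:trace},
\[
  \tr\sigma-\sum_s\int_0^\tau\tr J_{r,s}\e^{vG_r}\sigma\,dv=\tr\e^{\tau G_r}\sigma .
\]
Hence excluding a further jump up to time $t$ turns that density into
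$\tr W_t(h)$.
\end{rem}

\section{Checking Continuous Stochastic Logic}\label{S4}

We use the logic of~\cite{XMG25}, without its restrictions on the intervals.

\begin{defi}\label{def:syntax}
A \emph{state formula} $\Phi$ is a Boolean combination of atomic propositions. A
\emph{path formula} is $\phi=\Phi_0\U{I_0}\Phi_1\cdots\U{I_{K-1}}\Phi_K$, where
$K\ge1$ and each $I_k\subseteq[0,\infty)$ is an interval whose endpoints are
rational or $\infty$. A \emph{CSL formula} is $\mathcal{P}_{\sim c}(\phi)$, where
${\sim}\in\{<,=,>\}$ and $c\in[0,1]$ is rational.
\end{defi}

\begin{defi}
State formulas are evaluated on the labels of a classical state. A
\emph{witness} of $\phi$ on a path $\omega$ is a sequence $t_0<\dots<t_{K-1}$ such
that, with $t_{-1}=0$,
\[
  t_k\in I_k\ \text{ and }\ \omega(t)\models\Phi_k\text{ for all }t\in[t_{k-1},t_k)
  \quad(0\le k<K),\qquad \omega(t_{K-1})\models\Phi_K .
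\]
We write $\omega\models\phi$ if there is a witness, and
$\QC\models\mathcal{P}_{\sim c}(\phi)$ if $\Pr(\omega\models\phi)\sim c$.
\end{defi}

Consider the nondeterministic automaton whose states are the \emph{phases}
$0,\dots,K$. It starts in phase $0$ and reads pairs $(s,t)$ of a classical state
and a time. On each pair it stays or advances by one phase, and the successors
of a set $R$ of phases are
\begin{equation}\label{eq:rule}
  N_{s,t}(R)=\{k\in R: s\models\Phi_k\text{ or }k=K\}\ \cup\
  \{k+1: k\in R,\ k<K,\ t\in I_k,\ s\models\Phi_{k+1}\}.
\end{equation}
Let the \emph{cut points} $0=\theta_0<\dots<\theta_m$ consist of $0$ and the finite
endpoints of the $I_k$, and put $\theta_{m+1}=\infty$. The map $N_{s,t}$ is the
same for all $t$ in a \emph{window} $(\theta_j,\theta_{j+1})$. So for
$u\in[\theta_j,\theta_{j+1})$ we may define
\[
  \delta_{s,u}=(N_{s,v})^K\circ N_{s,u},\qquad
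  \text{where $v$ is any point of }(\theta_j,\theta_{j+1}).
\]
The \emph{events} of a path $\omega$ are its jump times and the cut points. The
\emph{monitor} starts with the set $\{0\}$ and applies $\delta_{\omega(u),u}$ at
each event $u$ in turn. Let $R_\omega(t)$ be its value after all events up to and
including time $t$. This value depends only on the states visited and on where
the jump times lie among the cut points, so it is a measurable function of the
history. Once $K$ enters the set, it stays there.

\begin{lem}\label{lem:monitor}
A path $\omega$ satisfies $\phi$ if and only if $K\in R_\omega(t)$ for some $t$.
\end{lem}

\begin{proof}
Removing the events from $[0,\infty)$ leaves open intervals, which we call gaps.
Each gap lies in a window, and $\omega$ is constant on it. Choose $K$ points in
each gap, and call these points and the events \emph{samples}.

Given a witness, replace the $t_k$ that lie in a gap by chosen points of that
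gap, keeping their order. Membership of $t_k$ in $I_k$ and the state
$\omega(t_k)$ are unchanged, and each $[t_{k-1},t_k)$ meets the same events and
gaps as before. So $\omega\models\phi$ if and only if some witness consists of
samples.

Since $\omega$ is constant from each sample until the next, the conditions on
such a witness need only be tested at samples. They then say exactly that the
automaton, reading $(\omega(v),v)$ at the successive samples $v$, has a run that
advances at $t_0,\dots,t_{K-1}$. Finally, an event $u$ and the $K$ samples after
it act on the set of reachable phases by $\delta_{\omega(u),u}$.
\end{proof}

We now run the chain and the monitor together. Consider the vector space of
tuples $x=(x_{s,R})$ of $d\times d$ matrices, indexed by $s\in S$ and
$R\subseteq\{0,\dots,K\}$. Write $\sigma[s,R]$ for the tuple with $\sigma$ at
position $(s,R)$ and zero elsewhere. For $0\le j\le m$, define linear maps for
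waiting, for jumping in the $j$th window, and for passing the $j$th cut point:
\begin{align*}
  G\colon\ &\sigma[s,R]\mapsto(G_s\sigma)[s,R],\\
  J_j\colon\ &\sigma[r,R]\mapsto\sum_s(J_{r,s}\sigma)[s,\delta_{s,u}(R)]
     \qquad(\text{any }u\in(\theta_j,\theta_{j+1})),\\
  C_j\colon\ &\sigma[s,R]\mapsto\sigma[s,\delta_{s,\theta_j}(R)].
\end{align*}
Their matrices have computable algebraic entries. Put $M_j=G+J_j$ and
$x_{\mathrm{in}}=\sum_s\rho_s[s,\{0\}]$.

\begin{lem}\label{lem:product}
For $\theta_j\le t<\theta_{j+1}$, let
\begin{equation}\label{eq:product}
  x(t)=\e^{(t-\theta_j)M_j}C_j\,\e^{(\theta_j-\theta_{j-1})M_{j-1}}C_{j-1}\cdots
  \e^{(\theta_1-\theta_0)M_0}C_0\,x_{\mathrm{in}} .
\end{equation}
Then $x_{s,R}(t)$ is positive semidefinite and has trace
$\Pr(\omega(t)=s,\ R_\omega(t)=R)$.
\end{lem}

\begin{proof}
Expand each exponential by Eq.~\eqref{eq:dyson}, and expand $x_{\mathrm{in}}$ and
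each $J_i$ into their sums over $s$. A term of the resulting absolutely
convergent expansion is specified by an initial state and a finite list of jumps
in each window. These data form a history $h$ up to time $t$. Every history
occurs once, except for the null set of those with a jump at a cut point or
at~$t$.

Read the term of $h$ from right to left. On the matrix $\sigma$, the factors
$\e^{\tau G}$ and $J_i$ act as in Eq.~\eqref{eq:weight}, and the $C_i$ do nothing.
On the set $R$, the factors $J_i$ and $C_i$ act as the monitor does, and the
$\e^{\tau G}$ do nothing. Therefore
\[
  x(t)=\int W_t(h)\,[\omega(t),R_\omega(t)]\,dh ,
\]
where $\omega$ is any path with history $h$. Both claims follow, since $W_t(h)$
is positive semidefinite and its trace is the density of $h$.
\end{proof}

\begin{exa}\label{ex2}
In Example~\ref{ex1}, take
$\phi=\texttt{center}\U{(0,1]}\neg\texttt{center}\U{(1,2]}\texttt{center}$. In the
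window $(0,1)$ the monitor passes from $\{0\}$ to $\{1\}$ when the walk leaves the
center, and to $\emptyset$ if it returns. In the window $(1,2)$ a return takes
$\{1\}$ to $\{2\}$. Only the summand $E_3/3$ of $\rho_3$ ever returns, and it
alternates between the center and the outer nodes at rate~$1$. It must jump
exactly once in $(0,1)$ and at least once in $(1,2)$, so
$\Pr(\omega\models\phi)=\frac13\e^{-1}(1-\e^{-1})\approx0.0775$. \qed
\end{exa}

\begin{thm}\label{thm:main}
Given a quantum CTMC $\QC$ with algebraic entries and a CSL formula
$\mathcal{P}_{\sim c}(\phi)$ as in Definition~\ref{def:syntax}, one can compute
$p=\Pr(\omega\models\phi)$ as an exponential sum and decide whether
$\QC\models\mathcal{P}_{\sim c}(\phi)$.
\end{thm}

\begin{proof}
Let $f(x)=\sum_s\sum_{R\ni K}\tr x_{s,R}$ and $y=x(\theta_m)$. By
Lemma~\ref{lem:monitor}, the sets $\{\omega:K\in R_\omega(t)\}$ increase to
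$\{\omega:\omega\models\phi\}$. So Lemma~\ref{lem:product} gives
$p=\lim_{\tau\to\infty}f(\e^{\tau M_m}y)$.

Lemma~\ref{lem:product} also shows that $\e^{\tau M_m}y$ is bounded for $\tau\ge0$.
Hence so is each of its components
$\Pi_\lambda\e^{\tau M_m}y=\e^{\lambda\tau}q_\lambda(\tau)$, where the $\Pi_\lambda$
belong to $M_m$ and $q_\lambda$ is the vector polynomial given by
Eq.~\eqref{eq:spectral}. A bounded function of this form either tends to zero,
or has $\operatorname{Re}\lambda=0$ and $q_\lambda$ constant. As $T\to\infty$, its
mean over $[0,T]$ therefore tends to $0$ if $\lambda\ne0$, and to $\Pi_0y$ if
$\lambda=0$. The means of $f(\e^{\tau M_m}y)$ tend to $p$, so
\begin{equation}\label{eq:final}
  p=f\bigl(\Pi_0\,C_m\,\e^{(\theta_m-\theta_{m-1})M_{m-1}}C_{m-1}\cdots
  \e^{(\theta_1-\theta_0)M_0}C_0\,x_{\mathrm{in}}\bigr).
\end{equation}
All the $\theta_j$ are rational, and $f$, $\Pi_0$, $C_j$, $M_j$, $x_{\mathrm{in}}$
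have computable algebraic entries. By Subsection~\ref{S22}, multiplying out gives
$p-c$ as an exponential sum, and its sign is computable.
\end{proof}

\begin{rem}
Equation~\eqref{eq:final} is not a rewriting of the recursion printed
in~\cite[Section~4]{XMG25}. The last step of that recursion counts twice the
paths that are in a $(\Phi_{K-1}\wedge\Phi_K)$-state when the last interval opens.
For instance, it returns $2$ for $\mathrm{true}\U{(0,1]}\mathrm{true}$. The value
$0.315798$ reported there for Example~\ref{ex2} also differs from the exact one.
The decidability statement is unaffected, by Theorem~\ref{thm:main}.
\end{rem}

\paragraph{Complexity}
The proof of decidability is complete at this point. For arbitrary intervals the
monitor has up to $2^{K+1}$ values. We now check that this growth does not occur
for the intervals of~\cite{XMG25}. If disjoint intervals are out of order, or one
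is empty, then $p=0$, so we leave those cases aside.

\begin{prop}\label{prop:cost}
Suppose that the $I_k=(a_k,b_k]$ are nonempty and that $b_k\le a_{k+1}$ for
$k<K-1$. Then Eq.~\eqref{eq:final} holds with $m\le2K$ and with matrices of order
at most $4nd^2$. Let $0<\epsilon\le1$ and
$B\ge2+2\theta_m(\max_s\|\HH_s\|+\sum_\LL\|\LL\|^2)$, where $\|\cdot\|$ is the
operator norm. From these matrices, $p$ can be approximated within $\epsilon$ by
$O\bigl(K(nd^2)^3\log(KB/\epsilon)\bigr)$ arithmetic operations.
\end{prop}

\begin{proof}
There are at most $2K$ endpoints, so $m\le2K$. Put $a_{-1}=0$ and $b_K=\infty$.
During $[\theta_j,\theta_{j+1})$, a phase $k$ with $a_{k-1}>\theta_j$ is not yet
reachable. A phase with $b_k\le\theta_j$ cannot advance after the update at
$\theta_j$, so we may let $C_j$ delete it. Any two remaining phases $k<k'$ satisfy
$a_{k'-1}\le\theta_j<b_k$, which forces $k'=k+1$. So four sets $R$ suffice in each
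window.

Give Hermitian tuples the sum of the trace norms. The maps $C_j$ and
$\e^{\tau M_j}$ preserve positivity and total trace, by
Eqs.~\eqref{eq:dyson} and~\eqref{eq:trace}, so they are contractions. So is $f$,
and so is $\Pi_0$, as the limit of the means of $\e^{\tau M_m}$. Boundedness also
gives $M_m\Pi_0=0$. Thus $\Pi_0$ is the projection onto the kernel of $M_m$ along
its range, and Gaussian elimination finds it in $O((nd^2)^3)$ operations.

For the exponentials we use the simplest form of scaling and
squaring~\cite{MVL03}. Each $A=(\theta_{j+1}-\theta_j)M_j$ with $j<m$ has norm at
most $B$. Let $\nu$ be the least power of two with $\nu\ge4KB^2/\epsilon$. Replace
$\e^A$ by $(\id+A/\nu)^\nu$, which takes $\log_2\nu$ squarings. Since
$\|\e^{A/\nu}-\id-A/\nu\|\le B^2/\nu^2$, the total error is at most
$(1+B^2/\nu^2)^{2K\nu}-1\le\e^{\epsilon/2}-1\le\epsilon$.
\end{proof}

As in~\cite{XMG25}, we give no bound on the precision that the exact comparison
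needs. If an oracle supplies $\epsilon\in(0,1]$ such that $p=c$ or
$|p-c|>2\epsilon$, then the approximation of Proposition~\ref{prop:cost} decides
the formula. Without such an oracle we multiply out Eq.~\eqref{eq:final}, and we
claim no polynomial bound for that procedure.

\section{Concluding Remarks}\label{S5}

For quantum CTMCs with algebraic entries, decidability of CSL follows from the
update rule~\eqref{eq:rule}, the product formula~\eqref{eq:final} and the
Lindemann--Weierstrass theorem. The meaning of the until formula enters only in
Lemma~\ref{lem:monitor}, and the path measure only in Lemma~\ref{lem:product}.
Whether the exact comparison can be done in polynomial time is left open.

\end{document}
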